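# The Price of the Weights: Evaluation Complexity of Bandit Importance Sampling in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit importance sampling (BIS) chooses $N$ points from a candidate pool, evaluates the target only at those points, and weights each by its density. We determine how many evaluations it needs in high dimensions when both the pool and the selection criterion are chosen optimally. For log-concave targets on the $d$-dimensional cube, the minimax maximum mean discrepancy tends to zero if and only if $\log N/\sqrt d\to\infty$. For a Matérn kernel it equals $\exp\{-(1+o(1))(\log N)^2/(8d)\}$ throughout the range $\sqrt d\ll\log N\ll d$. The upper bound comes from a single black-box criterion, which is also asymptotically optimal on each individual target for estimating the probabilities of density bands. The governing quantity is the spread of the log-density, whereas ordinary importance sampling is governed by its mean. We also find the exact limiting error of the Gaussian process criterion GP-UJB, and its optimal pool size.

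## 1 Introduction

Importance sampling is attractive for expensive densities because its cost is fixed in advance. Its weakness is dimension. To approximate a target $p$ from a proposal $u$, it needs about $\exp\{\mathrm{KL}(p\|u)\}$ evaluations (Chatterjee and Diaconis, 2018), and this divergence typically grows at least linearly in the dimension $d$. Almost all of those evaluations are spent on points of negligible weight.

Matsubara, Duncan, Cotter and Zygalakis (2025) introduced bandit importance sampling (BIS) to avoid this waste. BIS generates many candidates cheaply and lets a bandit criterion decide which ones to evaluate. Every evaluated point then receives its ordinary importance weight. They proved that BIS is consistent for any criterion, demonstrated large savings in up to four dimensions, and left the design of high-dimensional criteria open.

The difficulty they identify in high dimensions is the Gaussian process surrogate. We ask what remains if that difficulty is removed. *Given an unlimited pool and the best possible criterion, how many evaluations do the importance weights themselves require?*

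**Contribution.** We answer this question for log-concave targets.

1. To reach maximum mean discrepancy (MMD) $\varepsilon$ for a Matérn kernel, where $1\ll\log(1/\varepsilon)\ll d$, the necessary and sufficient budget is
$$N=\exp\Big\{(1+o(1))\sqrt{8d\log(1/\varepsilon)}\Big\}.$$
The threshold $\log N\asymp\sqrt d$ also holds for Gaussian kernels (Theorem 3).
2. For probabilities of density bands, we find the optimal error on each target and attain it with one black-box criterion (Theorems 1 and 2). When $\log N\sim\beta\sqrt d$, its worst-case value tends to $2\Phi(-\beta/2)$, where $\Phi$ is the standard normal distribution function (Corollary 1).
3. For a well-specified surrogate, the criterion GP-UJB of Matsubara et al. has an explicit limiting error. It is optimal when the pool has size $e^{\mathrm{KL}}N^{1/2+o(1)}$ and deteriorates on either side (Theorem 4).

**Scope.** We count density evaluations only, and we use the uniform proposal density, which is the default in BIS. Our criterion is designed to settle the complexity question. Its polynomial overhead is large and not optimized, and we report no experiments.

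**Structure.** Section 2 gives background and Section 3 constructs the criterion. Section 4 states the matching bounds, and Section 5 treats GP-UJB. Sections 6 and 7 discuss earlier work and open questions. All proofs are in the supplement.

## 2 Background

Let $\Theta=[0,1]^d$ and let $u$ be the uniform density. The target is $p=q/Z$, where $q=e^g$ is positive and continuous. Densities are identified with the measures they define.

### 2.1 Bandit Importance Sampling

BIS takes a proposal sequence $\theta_1,\dots,\theta_{M+N}$, generated independently of $q$, and keeps a pool that initially holds the first $M$ points. At iteration $n$ it selects a maximizer $\theta_n^*$ of a criterion $U_n$ over the pool, evaluates $q(\theta_n^*)$, and replaces that point by $\theta_{M+n}$. The output is
$$\delta_N=\frac{\sum_{n=1}^N q(\theta_n^*)\,\delta_{\theta_n^*}}{\sum_{n=1}^N q(\theta_n^*)}.\tag{1}$$

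Any rule for choosing a pool point is a criterion, since $U_n$ can be an indicator function. A criterion is *black-box* if it learns about $q$ only through the values at points already selected. It may use the proposal sequence and independent randomness.

The error bounds of Matsubara et al. contain the term $2(\max q/\min q)\,M/(N+M)$. Since $\max q/\min q\ge e^{\mathrm{KL}(p\|u)}$, they give no saving over ordinary importance sampling.

### 2.2 Spread of the Log-Density

The divergence $\mathrm{KL}(p\|u)$ is the mean of $\log p(\theta)$ under $p$. Our results depend instead on how widely this variable is spread. Define
$$e_p(w):=1-\sup_{a\in\mathbb R}\,p(a\le g\le a+w).$$
This is the least mass that must be discarded for the density to vary by a factor of at most $e^w$ on what remains.

## 3 Balanced-Level Criterion

**Setup:** Let $\mathcal Q_{d,H}$ be the set of $q=e^g$ with $g$ concave on $\Theta$ and $|g(x)-g(y)|\le H\|x-y\|_\infty$. The criterion knows $d$, $H$ and $N$.

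Every evaluation enters (1), so exploration has a permanent cost. For a Gaussian target, one evaluation at the mode carries the weight of about $e^{d/2}$ typical points. Our criterion therefore approaches the typical set from below and stops on reaching it.

### 3.1 Capped Densities

For a level $a\in\mathbb R$, put
$$\pi_a:=\frac{\min(1,e^{g-a})}{Z_a},\qquad Z_a:=\int_\Theta\min(1,e^{g-a}).$$
This density is flat on $\{g\ge a\}$, so the weights in (1) are correct there. A sample of size somewhat above $e^w$ from $\pi_a$ represents the part of $p$ in the band $\{a\le g<a+w\}$. The best position of that band is found from the sign of
$$D(a):=e^w\pi_a(g\ge a+w)-\pi_a(g\ge a).$$

### 3.2 Selection Procedure

Fix an integer $R$, and put $w=\log(N/R^{20})$ and $n=\lceil N/R^{13}\rceil$.

A *step at level $a$* from a point $x$ draws $\xi$ uniformly from $[-R^{-2},R^{-2}]^d$ and reflects $x+\xi$ in the faces of the cube to obtain $y$. It evaluates $q(y)$ and moves to $y$ with probability $\frac12\min\{1,\pi_a(y)/\pi_a(x)\}$.

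Given levels $a_0<a_1<\cdots$, a *run of height $j$* starts by evaluating a fresh uniform point. It then takes $R^8$ steps at each of the levels $a_1,\dots,a_j$ in turn.

> **Algorithm 1: Balanced-level criterion**
>
> 1. Evaluate a uniform point $\theta_1^*$ and set $a_j=g(\theta_1^*)-H-w+j/R$.
> 2. *Search.* For $j=0,1,\dots,3R^2$, perform $n$ independent runs of height $j$. From their endpoints $x_1,\dots,x_n$, compute
> $$\hat D_j=\frac1n\sum_{i=1}^n\Big(e^w\mathbf 1\{g(x_i)\ge a_j+w\}-\mathbf 1\{g(x_i)\ge a_j\}\Big).$$
> Stop at the first $j$ with $\hat D_j\le 2R^{-2}$, or else at the last $j$. Call this index $J$.
> 3. *Sampling.* Perform $n$ fresh runs of height $J$. Extend each by $L$ steps at level $a_J$, with $L$ as large as the budget allows.
> 4. Spend the remaining evaluations, fewer than $n$, on uniform points.

Given the past, each point to be evaluated has a known density $f\le R^{2d}$. It is taken from an i.i.d. uniform pool by rejection sampling. The criterion scans the initial pool in order, resuming where it last stopped, and accepts $\theta_i$ with probability $f(\theta_i)/R^{2d}$. Scanning requires no evaluation of $q$. If the initial pool runs out, the remaining selections are arbitrary. Algorithm 1 is thus a black-box BIS criterion, and all $N$ of its evaluations enter (1).

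## 4 Convergence Guarantee and Optimality

### 4.1 Metrics of Convergence

For a kernel $\kappa$ with reproducing kernel Hilbert space $\mathcal H_\kappa$, write
$$\mathrm{MMD}(p,\delta):=\sup_{\|f\|_{\mathcal H_\kappa}\le1}|\mathbb E_pf-\mathbb E_\delta f|.$$
We also use the *band error*
$$\mathrm{BE}(p,\delta):=\sup_{I\text{ an interval}}|p(g\in I)-\delta(g\in I)|.$$
A band is a difference of two highest-density regions. A band error of $\varepsilon$ therefore forces a worst-case error of at least $\varepsilon/2$ in the probabilities of such credible regions.

The MMD lower bound uses the following condition. Gaussian kernels of any fixed length scale satisfy it.

**Kernel Condition:** We have $\kappa(\theta,\theta')=\prod_{i=1}^d\kappa_0(\theta_{(i)},\theta'_{(i)})$ for a fixed integrally strictly positive definite kernel $\kappa_0$ on $[0,1]$. Moreover, $\kappa_0(x,x)=1$ and $\kappa_0(x,x')\ge1-c(x-x')^2$ for some constant $c$.

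### 4.2 Optimal Error for Each Target

The first bound is deterministic. It applies to every pool, including a Halton pool, and even to criteria that know $q$.

**Theorem 1.** *For any target, any points $\theta_1^*,\dots,\theta_N^*$ and any $t>0$,*
$$\mathrm{BE}(p,\delta_N)\ge e_p(\log N+t)-e^{-t}.$$
*If $q\in\mathcal Q_{d,H}$ and $N\ge3$, then*
$$\mathrm{BE}(p,\delta_N)\ge e_p(\log N)-\frac{2(1+\log\log N)}{\log N}.$$

Algorithm 1 matches this bound without knowing the target.

**Theorem 2.** *There are absolute constants $C$ and $R_0$ with the following property. Suppose that the proposals are i.i.d. uniform and*
$$R\ge\max\{R_0,d,H,(\log N)^2\},\qquad N\ge R^{41},\qquad M\ge NR^{2d+1}.$$
*Then, for every $q\in\mathcal Q_{d,H}$ and every continuous kernel with $\kappa(\theta,\theta)\le1$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{BE}(p,\delta_N)\le e_p(\log N)+C\,\frac{\log R}{\log N},\tag{2}$$
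$$\mathbb E\,\mathrm{MMD}(p,\delta_N)\le C\,e_p(\log N-21\log R)+\frac CR.\tag{3}$$

Thus $e_p(\log N)$ is the optimal band error on each target, up to $o(1)$, once $N$ is superpolynomial in $d$ and $H$.

Let $\mathcal R_{\mathrm{BE}}$ and $\mathcal R_{\mathrm{MMD}}$ denote the minimax expected errors over $\mathcal Q_{d,H}$ with budget $N$. The infimum is over pool sizes, proposal sequences and black-box criteria.

**Corollary 1.** *Let $d\to\infty$, $d^3\le H\le e^{o(\sqrt d)}$ and $\log N/\sqrt d\to\beta\in(0,\infty)$. Then $\mathcal R_{\mathrm{BE}}\to2\Phi(-\beta/2)$.*

**Remark 1 (Size of the pool).** A uniform point has $\log p>t$ with probability at most $e^{-t}$. For $g=-d\sum_i\theta_{(i)}$, typical points of $p$ have $\log p\sim d\log d$. An i.i.d. pool must therefore have $\log M$ of order at least $d\log d$ to contain any of them. This is the order that Theorem 2 uses when $R$ is polynomial in $d$ and $\log N\le d$.

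### 4.3 Minimax Rate in MMD

Theorem 1 gives no bound on the MMD, because smooth test functions need not detect the value of $g$. The same threshold nevertheless holds.

**Theorem 3.** *Assume the kernel condition. Let $d\to\infty$ and $d^3\le H\le e^{o(\sqrt d)}$.*

*(a) $\mathcal R_{\mathrm{MMD}}\to0$ if and only if $\log N/\sqrt d\to\infty$.*

*(b) Let $\kappa_0(x,x')=(1+|x-x'|)e^{-|x-x'|}$, the Matérn-3/2 kernel. If $\log N/\sqrt d\to\infty$ and $\log N/d\to0$, then*
$$\mathcal R_{\mathrm{MMD}}=\exp\Big\{-(1+o(1))\frac{(\log N)^2}{8d}\Big\}.$$

**Remark 2 (Role of the black box).** The lower bound uses two targets that differ only where their densities are high. A criterion that never looks there cannot distinguish them. A criterion that does look acquires a point heavy enough to suppress the opposite tail. If it were told which target it faced, it could reach MMD $O(N^{-1/2}+d^{-1/2})$ on either (Supplement B.4). On this pair, the whole superpolynomial cost comes from having to keep exploratory evaluations.

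## 5 GP-UJB in High Dimensions

With its default exponential link, GP-UJB maximizes $m_n+s_n^2/2$. Here $m_n$ and $s_n^2$ are the noise-free Gaussian process posterior mean and variance of $g$. We take a zero prior mean and the fixed covariance kernel
$$k_d(x,y)=\Lambda^2\Big\{(1+x^{\mathrm T}y)^2+e^{-\|x-y\|_2^2/(2d)}\Big\},\qquad 1\le\Lambda\le d^{O(1)}.$$
The next result does not require log-concavity.

**Theorem 4.** *Let $d\to\infty$, let the proposals be i.i.d. uniform, and assume $\|g\|_{\mathcal H_{k_d}}\le1$. Put $\mu=\mathrm{KL}(p\|u)$. Suppose that $(\log p(\theta)-\mu)/\sigma$ converges in law to $\mathcal N(0,1)$ under $p$, where $\sigma/(\log d)^2\to\infty$. If*
$$\frac{\log M-\mu}{\sigma}\to\alpha\in\mathbb R,\qquad\frac{\log N}{\sigma}\to\beta\in(0,\infty),$$
*then GP-UJB satisfies*
$$\mathrm{BE}(p,\delta_N)\to1-\Phi(\alpha)+\Phi(\alpha-\beta)\quad\text{in probability}.$$

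For large enough $\Lambda$, the hypotheses cover Gaussian targets with polynomially bounded precision and negligible mass outside the cube. In that case $\sigma^2=d/2$.

The limit has its unique minimum at $\alpha=\beta/2$, that is, at
$$M=e^{\mathrm{KL}(p\|u)}N^{1/2+o(1)}.$$
There it equals $\lim e_p(\log N)$, so by Theorem 1 no criterion does better. The limit tends to one as $\alpha\to\pm\infty$. A small pool contains no typical points, while a large pool offers GP-UJB atypically heavy ones. Matsubara et al. observed a similar non-monotonicity in two-dimensional simulations.

## 6 Related Work

The closest results are the consistency bounds of Matsubara et al. (2025) and the sample-size theorem of Chatterjee and Diaconis (2018); see also Agapiou et al. (2017). In the theorem of Chatterjee and Diaconis, the fluctuations of $\log p$ set only the width of a cutoff window. Under selection, their threshold becomes a requirement on the pool, and the width of the window becomes the logarithm of the budget. Our treatment of the weights uses their truncation method. The width of a logarithmic spectrum plays a comparable role in entanglement transformations (Hayden and Winter, 2003).

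For log-concave densities, the scale $\sqrt d$ of these fluctuations is due to Bobkov and Madiman (2011). Fradelizi, Madiman and Wang (2016) give sharp moment bounds with the gamma law as the extremal case. Our Lemma 1(c) is an auxiliary comparison of this kind, proved by a chord argument in the style of Grünbaum (1960). We claim no novelty for it.

Climbing through level sets is the idea of nested sampling (Skilling, 2006), and our mixing argument is the standard one of Lovász and Simonovits (1993). Rudolf and Sprungk (2020) reuse Metropolis proposals as importance samples, with weights adjusted to the chain. Here the weights cannot be adjusted and no burn-in can be discarded. The determinant argument for GP-UJB follows Srinivas et al. (2010) and Vakili, Khezeli and Picheny (2021).

## 7 Conclusion

For log-concave targets, optimal selection reduces the evaluation cost of importance sampling from $e^{\mathrm{KL}}$ to $e^{O(\sqrt d)}$, and no black-box criterion can do better in the worst case. Markov chain methods need only polynomially many evaluations on the same class. A polynomial version of BIS must therefore change the weights (1) or discard some evaluated points.

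We have not determined the sharp MMD exponent for Gaussian kernels. It also remains open whether a black-box criterion can attain $e_p(\log N)$ with substantially smaller pools on targets of small divergence.

# Supplementary Material

Supplement A contains lemmas on level sets and on the random walk. Supplement B proves the results of the main text.

**Notations.** We write $\nu f=\int f\,d\nu$, and $\mathrm{TV}$ for the total variation distance. The variable $\Gamma_k$ has the gamma law with shape $k$ and unit scale. Put $g_-=\min g$ and $g_+=\max g$. For $q\in\mathcal Q_{d,H}$ we have $g_+-g_-\le H$ and $p\le e^H$. Symbols introduced inside a proof are local to it.

## A Preliminary Lemmas

### A.1 Preliminary Lemmas on Level Sets

Fix $q\in\mathcal Q_{d,H}$ and $w\ge1$. Define
$$v(a)=\mathrm{Vol}\{g\ge a\},\qquad F(a)=\frac{e^av(a)}Z,\qquad G(a)=\int_{-\infty}^aF.$$
If $\theta\sim p$ and $E$ is an independent standard exponential variable, then $g(\theta)-E$ has density $F$. Integrating out $E$ gives
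$$Z_a=e^{-a}ZG(a),\qquad p(g\ge a)=F(a)+1-G(a).$$
In particular, $F\le1$. With $A(a):=G(a+w)-G(a)$, it follows that
$$G(a)D(a)=F(a+w)-F(a),\qquad p(a\le g<a+w)=A(a)-G(a)D(a).\tag{S1}$$
Thus $A'=GD$ almost everywhere.

By the Brunn–Minkowski inequality, $v^{1/d}$ is concave on $(-\infty,g_+]$. Hence $v$, $F$ and $G$ are log-concave. On $(-\infty,g_+)$, the ratio $F(a+w)/F(a)$ is therefore nonincreasing, and it is left-continuous. It equals $e^w$ at $a=g_--w$ and vanishes for $a>g_+-w$.

Let $a^*\in[g_--w,\,g_+-w]$ be the largest point at which this ratio is at least one. Then $D\ge0$ up to $a^*$ and $D\le0$ afterwards. Consequently $A^*(w):=\max_aA(a)=A(a^*)$.

**Lemma 1.** *For all $s,t\ge0$:*

*(a) $A^*(w)\le1-e_p(w)\le A^*(w+t)+e^{-t}$;*

*(b) $1-e_p(w+s)\le A^*(w)+(s+1+\log w)/w$;*

*(c) $e_p(w)\le\mathbb P(|\Gamma_{d+1}-d-1|>w/2)$.*

*Proof.* (a) For the first inequality, let $a\downarrow a^*$ in (S1). For the second, note that $g(\theta)\in[a,a+w]$ and $E\le t$ imply $g(\theta)-E\in[a-t,a+w]$.

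(b) Since $F$ is unimodal, $A^*(w)$ is the integral over $[0,w]$ of the decreasing rearrangement of $F$. Hence $A^*$ is concave, and $A^*(w+r)\le A^*(w)+r/w$ for $r\ge0$. Apply (a) at width $w+s$ with $t=\log w$.

(c) Let $\ell$ be the affine function with $\ell(a^*)=v(a^*)^{1/d}$ and $\ell(a^*+w)=e^{-w/d}\ell(a^*)$. The concave function $v^{1/d}-\ell$ vanishes at $a^*$ and is nonnegative at $a^*+w$. By continuity, it also vanishes at $a^*+w$ unless $a^*+w=g_+$.

Put $\tilde F(a)=e^a\ell(a)_+^d/Z$. In either case, $F\ge\tilde F$ on $[a^*,a^*+w]$ and $F\le\tilde F$ elsewhere. So $A^*(w)$ is at least the fraction of the mass of $\tilde F$ that lies in this interval.

Up to translation and normalization, $\tilde F$ is the density of $-\Gamma_{d+1}$. It takes equal values at the two endpoints, so this interval has the greatest mass among intervals of length $w$. Hence $A^*(w)\ge\mathbb P(|\Gamma_{d+1}-d-1|\le w/2)$, and (a) completes the proof. ∎

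For the rest of Supplement A, assume the hypotheses of Theorem 2 and take $w=\log(N/R^{20})$. Then $21\log R\le w\le R$. Call a level $a$ *good* if
$$a^*-2R\le a\le a^*+1/R\qquad\text{and}\qquad D(a)\le3R^{-2}.$$

**Lemma 2.** *If $a$ is good, then*
$$p(a\le g<a+w)\ge A^*(w)-7/R,\qquad\pi_a(g\ge a+s)\le4e^{-s}\quad\text{for }w\le s\le2w.$$

*Proof.* On $(-\infty,a^*]$, the function
$$D(t)=\Big(\frac{F(t+w)}{F(t)}-1\Big)\frac{F(t)}{G(t)}$$
is a product of nonnegative nonincreasing functions. If $a\le a^*$, then $A'\le3R^{-2}$ on $[a,a^*]$, so $A(a)\ge A^*(w)-6/R$. If $a>a^*$, the same bound follows from $|A'|\le1$. Now (S1) gives the first claim.

We next show that $F(a+w)\le2F(a)$. This is clear for $a>a^*$. For $a\le a^*$, log-concavity makes $F$ nondecreasing up to $a$, and $F(t)$ is proportional to $e^t$ below $g_-$. Hence $G(a)\le(1+H)F(a)$, and
$$F(a+w)/F(a)\le1+3(1+H)R^{-2}\le2.$$
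Since $Z_a\ge v(a)>0$ and $v$ is log-concave,
$$\pi_a(g\ge a+s)\le\frac{v(a+s)}{v(a)}\le(2e^{-w})^{s/w}\le4e^{-s}.\qquad∎$$

### A.2 Preliminary Lemma on the Random Walk

We use two published results.

- *Isoperimetry* (Dyer and Frieze, 1991; Lovász and Simonovits, 1993). Let $\pi$ be a log-concave probability measure on a convex body of Euclidean diameter $\Delta$. Every measurable partition $S_1,S_2,S_3$ satisfies $\pi(S_3)\ge2\Delta^{-1}\mathrm{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}$.
- *Cheeger's inequality* (Lawler and Sokal, 1988). The spectral gap of a reversible Markov kernel is at least an absolute constant times the square of its conductance.

Condition on $\theta_1^*$, which fixes the levels, and put $\zeta=e^{-4R}$.

**Lemma 3.** *Consider a run of height $j$.*

*(a) The law of its endpoint is within $\zeta$ of $\pi_{a_j}$ in $\mathrm{TV}$.*

*(b) Each point $y$ that it evaluates satisfies $\mathbb E[Z_{a_j}p(y)]\le3$.*

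*(c) If the run is extended at level $a_j$, each further evaluated point has a law within $\zeta$ in $\mathrm{TV}$ of a density between $e^{-1/R}\pi_{a_j}$ and $e^{1/R}\pi_{a_j}$.*

*Proof.* Put $r=R^{-2}$. The reflected proposal has a symmetric density $K(x,y)\le r^{-d}$, which vanishes unless $\|x-y\|_\infty\le r$. A step at level $a$ has kernel $(I+P)/2$, where $P$ is the Metropolis kernel for $\pi=\pi_a$ with proposal $K$.

The rejection probability of $P$ is at most $Hr\le1/R$. Also, $\mathrm{TV}(K_x,K_{x'})\le\|x-x'\|_1/(2r)$. Therefore $\mathrm{TV}(P_x,P_{x'})\le1/2$ whenever $\|x-x'\|_2\le r/(2\sqrt d)$.

Let $\pi(S)\le1/2$, and define
$$S_1=\{x\in S:P_x(S^c)<1/4\},\qquad S_2=\{x\notin S:P_x(S)<1/4\}.$$
These sets are at distance at least $r/(2\sqrt d)$. If either has mass at most $\pi(S)/2$, the stationary flow from $S$ to $S^c$ is at least $\pi(S)/8$. Otherwise isoperimetry gives the remainder $S_3$ a mass of at least $r\pi(S)/(2d)$, and the flow is at least $\pi(S_3)/8$. So $P$ has conductance at least $R^{-3}/16$. By Cheeger's inequality, $R^8$ steps of $(I+P)/2$ contract mean-zero functions in $L^2(\pi)$ by a factor $e^{-cR^2}$, with $c>0$ absolute.

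(a) Since $a_0\le g_-$, the initial uniform law is $\pi_{a_0}$. Moreover,
$$\pi_{a_{i-1}}\le e^{1/R}\pi_{a_i}\le2\pi_{a_i}.$$
If a law has relative density of $L^2$ norm at most $2$ with respect to $\pi_{a_{i-1}}$, the corresponding norm with respect to $\pi_{a_i}$ is at most $3$. After the steps at level $a_i$, the relative density is within $3e^{-cR^2}\le\zeta$ of the constant $1$ in $L^2(\pi_{a_i})$. Induction proves (a).

(b) By (a) and the invariance of $\pi_{a_i}$, every state at level $a_i$, $i\le j$, has a law within $\zeta$ of a density bounded by $2\pi_{a_i}\le2/Z_{a_j}$. The symmetric kernel $K$ preserves the constant bound. Hence $\mathbb E[Z_{a_j}p(y)]\le2+e^H\zeta\le3$. For the initial uniform point, the expectation is $Z_{a_j}\le1$.

(c) The state remains within $\zeta$ of $\pi_{a_j}$. Since $\log\pi_{a_j}$ is $H$-Lipschitz, the density $\int\pi_{a_j}(x)K(x,\cdot)\,dx$ is within a factor $e^{\pm Hr}$ of $\pi_{a_j}$. ∎

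## B Proofs

### B.1 Proof of Theorem 1

Let $b=\max_ng(\theta_n^*)$ and $I=[b-\log N-t,\,b]$. No selected point lies above $I$, and each one below it has weight at most $e^{-t}/N$. Hence $\delta_N(g\in I)\ge1-e^{-t}$, whereas $p(g\in I)\le1-e_p(\log N+t)$.

For the second claim, take $t=\log\log N$ and apply Lemma 1(a,b) with $w=\log N$ and $s=t$. ∎

### B.2 Proof of Theorem 2

With an infinite pool, rejection sampling scans $NR^{2d}$ points on average. The actual pool therefore runs out with probability at most $1/R$. Both errors are bounded by $2$, so it suffices to analyze the infinite pool.

Condition on $\theta_1^*$. For the analysis, generate the search runs for all $j\le3R^2$, including those after $J$. Below, $C$ denotes varying absolute constants.

**The search finds a good level.** Put $\eta=R^{-2}$, and let $Y$ be one summand of $\hat D_j$. Then $0\le Y+1\le e^w$, so $\mathrm{Var}\,Y\le e^w(\mathbb EY+1)$. Lemma 3(a) gives $|\mathbb EY-D(a_j)|\le e^w\zeta\le\eta/2$.

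If $D(a_j)\le0$, the event $\hat D_j>2\eta$ requires a deviation of at least $\eta$ from the mean. If $D(a_j)>3\eta$, the event $\hat D_j\le2\eta$ requires a deviation of at least $\mathbb EY/5\ge\eta/2$. By Chebyshev's inequality, either mistake has probability at most
$$Ce^w/(n\eta^2)\le CR^{-3}.$$
With probability at least $1-C/R$, no mistake occurs at any level.

The definition of $a_0$ gives $a^*-2R\le a_0\le a^*<a_{3R^2}$. In the absence of mistakes, $D(a_J)\le3\eta$. If $J\ge1$, then also $D(a_{J-1})>0$, so $a_{J-1}\le a^*$. Thus $a:=a_J$ is good.

**Decomposition of the output.** Call the $nL$ evaluations in the extensions of Step 3 *main*, and all others *auxiliary*. There are at most $CnR^{12}\le CN/R$ auxiliary evaluations, so $nL\ge N/2$.

Give each evaluated point $y$ the mass $Z_ap(y)/(nL)$. Then $\delta_N$ is the normalization of
$$\nu_{\rm low}+\nu_{\rm high}+\nu_{\rm aux},$$
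where the first two measures consist of the main points with $g<a+w$ and $g\ge a+w$, respectively.

For $j\le J$ we have $Z_a\le Z_{a_j}$. Bound the mass of each search point accordingly, extend the sum to all $j\le3R^2$, and apply Lemma 3(b). The same lemma covers the initial parts of the runs in Step 3. The uniform points of Steps 1 and 4 have $\mathbb E\,p(y)=1$. Hence, unconditionally,
$$\mathbb E\,\nu_{\rm aux}(\Theta)\le C/R.\tag{S2}$$

The expectations in the next two steps are conditional on a search that ends at a good level.

**The low part.** Define
$$\nu:=Z_a\,p\,\pi_a\mathbf 1\{g<a+w\}=p\min(1,e^{g-a})\mathbf 1\{g<a+w\}.$$
Then $\nu\le p$, and Lemma 2 gives
$$m:=\nu(\Theta)\ge A^*(w)-7/R.\tag{S3}$$
Let $\Delta$ be the supremum of $|\nu_{\rm low}f-\nu f|$ over all band indicators, including $f=1$, and the unit ball of $\mathcal H_\kappa$.

Fix a step index in the extensions. The corresponding $n$ points, one from each run, are i.i.d. On $\{g<a+w\}$ we have $Z_ap\le e^{g-a}\le e^w$. By Lemma 3(c), their weighted empirical measure on this set has bias at most $e^{1/R}-1+2e^w\zeta$ relative to $\nu$, uniformly over $|f|\le1$. Its weights have second moment at most $3e^w$.

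For independent random signs $\epsilon_i$, fixed points $y_i$ and real numbers $c_i$, each of the two function classes satisfies
$$\mathbb E\sup_f\Big|\sum_i\epsilon_ic_if(y_i)\Big|\le4\Big(\sum_ic_i^2\Big)^{1/2}.$$
For bands, order the points by $g$ and use Doob's maximal inequality. For $\mathcal H_\kappa$, use the reproducing property and Jensen's inequality. Symmetrizing and then averaging over the $L$ step indices yields
$$\mathbb E\Delta\le C/R+C\sqrt{e^w/n}\le C/R.\tag{S4}$$

**The high part.** Lemma 3(c) gives
$$\mathbb E\,\nu_{\rm high}(\Theta)\le2p(g\ge a+w)+e^H\zeta\le2(1-m)+1/R.\tag{S5}$$

The band error needs a second estimate. Put $s=\log(NR)=w+21\log R\le2w$. By Lemmas 2 and 3(c), the probability that some main point has $g\ge a+s$ is at most $N(8e^{-s}+\zeta)\le9/R$. By Lemmas 1(b) and 2,
$$p(a+w\le g<a+s)\le1-e_p(s)-A^*(w)+\frac7R\le C\frac{\log R}{\log N}.$$
Bounding the expected mass of this layer as in (S5), we obtain
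$$\mathbb E\min\{1,\nu_{\rm high}(\Theta)\}\le C\frac{\log R}{\log N}.\tag{S6}$$

**Overall bound.** Let $X=\nu_{\rm high}(\Theta)+\nu_{\rm aux}(\Theta)$ and
$$\tilde\delta=\frac{\nu+\nu_{\rm high}+\nu_{\rm aux}}{m+X}.$$
All the test functions are bounded by one, so $|\delta_Nf-\tilde\delta f|\le2\Delta/m$. Both $p$ and $\tilde\delta$ dominate $\nu/\max(1,m+X)$. Hence $\mathrm{TV}(p,\tilde\delta)\le1-m+\min(1,X)$, and
$$\mathrm{BE}\le1-m+\min(1,X)+\frac{2\Delta}m,\qquad\mathrm{MMD}\le2(1-m+X)+\frac{2\Delta}m.$$

For (2), Lemma 1(b) and (S3) give $1-m\le e_p(\log N)+C\log R/\log N$. If $m\le1/\log N$, the trivial bound $\mathrm{BE}\le(1-m)+m$ suffices. Otherwise (S4) gives $\mathbb E\Delta/m\le C\log N/R\le C/\log N$. Adding (S2), (S6) and the probability of a failed search proves (2).

For (3), Lemma 1(a) and (S3) give $1-m\le e_p(w-\log R)+8/R$. If $m\le1/2$, then $\mathrm{MMD}\le2\le4(1-m)$. Otherwise use (S2), (S4) and (S5). A failed search again contributes at most $C/R$. ∎

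### B.3 Proof of Corollary 1

Take $R=\lceil H\rceil$. For large $d$ the hypotheses of Theorem 2 hold, and $\log R=o(\log N)$. The upper bound follows from (2), Lemma 1(c) and the central limit theorem.

For the lower bound, take $g=-d\sum_i\theta_{(i)}$, which is $d^2$-Lipschitz. Under $p$, the law of $-g$ is within $de^{-d}$ of that of $\Gamma_d$ in $\mathrm{TV}$. Hence $e_p(\log N+\log d)\to2\Phi(-\beta/2)$. Apply Theorem 1 with $t=\log d$. ∎

### B.4 Proof of Theorem 3

**Upper bounds.** If $\log N/\sqrt d\to\infty$, take $R=\lfloor N^{1/42}\rfloor$. Then (3), Lemma 1(c) and Chebyshev's inequality give $\mathcal R_{\mathrm{MMD}}\to0$.

For (b), take $R=\lceil\max\{H,e^{(\log N)^2/d}\}\rceil$, so that $\log R=o(\log N)$. Combine (3) and Lemma 1(c) with the Chernoff bound
$$\mathbb P(|\Gamma_{d+1}-d-1|>w/2)\le2e^{-(1-o(1))w^2/(8d)},\qquad w=o(d).$$

**Two targets.** Put $k=d-1$, and choose $z\ge1$ with $N\le e^{2z\sqrt k}$ as follows. For the converse in (a), pass to a subsequence on which $\log N/\sqrt d$ is bounded, and take $z$ constant. For (b), take $z=\log N/(2\sqrt k)$. In both cases $B:=2z+5=o(\sqrt k)$.

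Write $\theta=(t,x)\in[0,1]\times[0,1]^k$, and set $y=B(2t-1)$ and $s=k+\sqrt k\,y$. For large $d$ we have $k/2\le s\le3k/2$. Define
$$g_0=-\sqrt k\,y-k\big(k^2\|x\|_\infty-s\big)_+,\qquad g_1=\min(g_0,\sqrt k\,z).$$
Both functions are concave, with Lipschitz constant at most $k^3+k(k+1)\le d^3$. Let $p_0$ and $p_1$ be the corresponding targets.

Call $\{\|x\|_\infty\le s/k^2\}$ the *core*. For $\lambda\in\{1/2,1\}$,
$$\int_0^\infty k(s+r)^{k-1}e^{-\lambda kr}\,dr\le\frac{2s^k}{\lambda k-2}.$$
Consequently, uniformly in $y$,
$$\int e^{\lambda g_0}\,dx=(1+O(1/k))\,e^{-\lambda\sqrt k\,y}(s/k^2)^k,\tag{S7}$$
where the main term is the integral over the core. Under $p_0$, the core thus has conditional probability $1-O(1/k)$ given $y$. Up to a factor $1+O(1/k)$, the density of $y$ on $[-B,B]$ is proportional to
$$(1+y/\sqrt k)^ke^{-\sqrt k\,y}=e^{-(1+o(1))y^2/2}.\tag{S8}$$

The two unnormalized targets agree on $\{y\ge0\}$, which has $p_0$-mass at least $1/3$. So the normalizing constant of $p_1$ is at least a third of that of $p_0$. Since $g_1\le(g_0+\sqrt k\,z)/2$, (S7) shows that the marginal densities satisfy
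$$p_1(y)\le6e^{-\sqrt k/2}\,p_0(y)\qquad\text{for }y\le-z-1.\tag{S9}$$

**Test functions.** Fix a smooth $\psi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put
$$c_-=-z-2,\qquad c_+=z+2+\lceil z^2/\sqrt k\rceil,$$
$$\chi(x)=\prod_{i=1}^k\kappa_0(x_i,0),\qquad f_\pm=\psi(y-c_\pm)\chi(x).$$
Both bumps lie in $[-B,B]$. We have $|\chi|\le1$ everywhere and $\chi=1-O(1/k)$ on the core. Hence
$$p_0f_\pm=(1-o(1))\,\varepsilon_\pm,\qquad\text{where }\varepsilon_\pm:=\mathbb E_{p_0}\psi(y-c_\pm).$$
By (S8), in case (a) we have $\varepsilon_\pm\ge\varepsilon$ for a constant $\varepsilon>0$. In case (b) we have $\varepsilon_\pm=e^{-(1+o(1))z^2/2}$.

**The dichotomy.** Run any black-box criterion on both targets, with the same proposals and the same randomness. Denote the outputs by $\delta^0$ and $\delta^1$.

Suppose that the run on $g_0$ evaluates a point with $g_0\ge\sqrt k\,z$. Since $g_0\le-\sqrt k\,y$ everywhere, (1) gives
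$$|\delta^0f_+|\le\delta^0(y\ge c_+-1)\le Ne^{-\sqrt k(c_+-1+z)}\le e^{-\sqrt k-z^2}=o(\varepsilon_+).$$
Otherwise both runs observe the same values, so $\delta^0=\delta^1$. By (S9), $|p_1f_-|=o(\varepsilon_-)$. For large $d$, every realization therefore satisfies
$$p_0f_+-\delta^0f_+\ge\frac{\varepsilon_+}2\qquad\text{or}\qquad|p_0f_--\delta^0f_-|+|p_1f_--\delta^1f_-|\ge\frac{\varepsilon_-}2.\tag{S10}$$

**Overall bound.** The function $\chi$ has unit norm in the $k$-fold product space. Hence $\|h\otimes\chi\|_{\mathcal H_\kappa}=\|h\|_{\mathcal H_{\kappa_0}}$ for every $h\in\mathcal H_{\kappa_0}$.

In case (b), $\mathcal H_{\kappa_0}$ is the Sobolev space $H^2[0,1]$ with an equivalent norm (Kanagawa et al., 2018). Thus $\|f_\pm\|_{\mathcal H_\kappa}=O(B^2)$. Averaging (S10) over the randomness and the two targets gives $\mathcal R_{\mathrm{MMD}}\ge e^{-(1+o(1))z^2/2}$, and $z^2/2\sim(\log N)^2/(8d)$.

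In case (a), the two bumps are fixed continuous functions of $t$ for large $d$. The space $\mathcal H_{\kappa_0}$ is dense in $C[0,1]$, because a signed measure that annihilates it has zero kernel energy and must vanish. Replace each bump by a fixed element of $\mathcal H_{\kappa_0}$ within uniform distance $\varepsilon/8$. Then (S10) holds with $\varepsilon/4$ on both right-hand sides, for test functions whose norms do not depend on $d$. So $\mathcal R_{\mathrm{MMD}}$ is bounded away from zero along the subsequence. ∎

*Proof of the claim in Remark 2.* Given $p_i$, draw $N$ values of $t$ from its marginal. Attach to each the vector $x=(x_1,0,\dots,0)$ with $k^2x_1=s+(B-y)/\sqrt k$. All these points have $g_0=g_1=-\sqrt k\,B$, so their weights are equal.

Projection to $x=0$ moves a kernel feature by $\sqrt{2-2\chi(x)}$. This is $O(k^{-1/2})$ at these points and on the core, which has probability $1-O(1/k)$ under both targets because $p_1\le3p_0$. The two projected measures are at expected MMD at most $N^{-1/2}$. Finally, a sufficiently fine pool approximates the points, and hence their weights, arbitrarily well. ∎

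### B.5 Proof of Theorem 4

**Almost every selection is nearly greedy.** The standard interpolation bound is $|g-m_n|\le\|g\|_{\mathcal H_{k_d}}s_n\le s_n$ (Kanagawa et al., 2018). Call an iteration *regular* if the selected point $\theta^*$ has $s_n(\theta^*)\le1$. At such an iteration, every pool point $\theta$ satisfies
$$g(\theta)\le m_n(\theta)+\tfrac12s_n(\theta)^2+\tfrac12\le m_n(\theta^*)+\tfrac12s_n(\theta^*)^2+\tfrac12\le g(\theta^*)+2.\tag{S11}$$

To count the other iterations, expand the factor $e^{x^{\mathrm T}y/d}$ of the Gaussian kernel to degree $r\ge2$. This writes $k_d$ as a sum of two positive semidefinite kernels. The first has rank at most $T=2(d+1)^r$, and the second has diagonal at most $\epsilon=\Lambda^2/(r+1)!$. Let $V=\sup_xk_d(x,x)=d^{O(1)}$, and choose $r=O(\log d)$ so that $4V\epsilon\le1$.

In the Gram matrix of any $2T$ points, the largest $T$ eigenvalues sum to at most $2TV$, and the others sum to at most $2T\epsilon$. Its determinant is therefore at most $(4V\epsilon)^T\le1$. On the other hand, the determinant is a product of successive conditional variances. For points selected at irregular iterations each factor exceeds one, since conditioning on fewer points can only increase a variance. Hence fewer than $2T=e^{O((\log d)^2)}=o(N)$ iterations are irregular.

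**The heavy candidates are all selected.** Put $\ell=\log p$, $b=\log M$ and $a=\log(M/N)$. We have
$$u(\ell\ge t)\le e^{-t},\qquad p(\ell\le-t)\le e^{-t}.$$
The second inequality and the normal limit force $\mu/\sigma\to\infty$, so $N=o(M)$.

Fix a small $\gamma>0$ and put $\tau=\gamma\sigma$. The expected number of proposals with $\ell\ge a+\tau-2$ is at most $2Me^{-a-\tau+2}=o(N)$. With probability tending to one, some regular iteration therefore selects a point below this level. By (S11), every point of the initial pool with $\ell\ge a+\tau$ has been selected by then.

**Limit of the weighted sample.** Give each selected point the mass $p(\theta)/M$, and let $W=\{a+\tau\le\ell\le b-\tau\}$. Since
$$M^{-1}\,\mathbb E_u[p^2\mathbf 1_W]\le e^{-\tau},$$
the symmetrization argument of Supplement B.2 applies. It shows that the measure formed by the initial pool points in $W$ differs from $p\mathbf 1_W$ by $o(1)$ in probability, uniformly over bands. The other selected points contribute as follows.

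- Points that entered the pool later have expected total mass at most $N/M=o(1)$.
- Points with $\ell<a-\tau$ have total mass at most $Ne^{a-\tau}/M=e^{-\tau}$.
- Initial points with $\ell$ within $\tau$ of $a$ or $b$ have expected total mass $O(\gamma)+o(1)$, by the normal limit.
- An initial point with $\ell>b+\tau$ exists with probability at most $e^{-\tau}$.

Finally, $p(W)=\Phi(\alpha)-\Phi(\alpha-\beta)+O(\gamma)+o(1)$, which is bounded away from zero for small $\gamma$. After normalization, $\delta_N$ is therefore at expected distance $O(\gamma)+o(1)$ from $p(\cdot\mid W)$, uniformly over bands. Since $W$ is itself a band, $\mathrm{BE}(p,p(\cdot\mid W))=1-p(W)$. Letting $d\to\infty$ and then $\gamma\downarrow0$ completes the proof. ∎
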